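# Resilient Leader-Follower Consensus in Time-Varying Multi-Hop Networks: A Short Convergence Proof and a Corrected Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Yuan and Ishii on the multi-hop weighted mean subsequence reduced (MW-MSR) algorithm. It states that, under $f$-local Byzantine attacks, the normal followers track a constant reference if and only if the network is a jointly $(f+1)$-robust following graph with $l$ hops. We give a short proof based on one broadcast process that does not depend on the agents' states. Sufficiency is obtained in full, for all $f$ and $l$, with an exponential rate. Necessity is false as stated, and we prove a corrected version. If consensus is uniform in the starting time, or if it holds in a periodic network, then a cut form of the graph condition is satisfied. The cut form is also sufficient, and it coincides with the original condition when $l\le3$ or $f\le1$. Two counterexamples show that these restrictions cannot be dropped.

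**Index Terms.** Byzantine agents, leader-follower network, multi-hop communication, time-varying topology.

## I. Introduction

Local averaging is the basic means by which a multi-agent system (MAS) reaches agreement, but a single misbehaving agent can steer it anywhere. Mean subsequence reduced (MSR) algorithms protect against this by discarding extreme values before averaging [1], [2]. If messages are relayed over several hops, the same protection is available in sparser networks [3], [4].

In the leader-follower problem, the agents must agree on a value supplied by a set of leaders. A sufficient condition for time-varying networks was given in [5]. Yuan and Ishii [6] then introduced jointly robust following graphs, and their main theorem [6, Theorem 1] asserts that this condition is necessary and sufficient for the MW-MSR algorithm. More recently, [7] studied networks in which only some followers converge.

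The convergence proofs in [5]–[7] follow the sets of agents whose states lie near the maximum or the minimum. In [6], this takes two sequences of thresholds, four families of state-dependent sets, and three steps, each with a chain of upper bounds and a chain of lower bounds. Necessity is argued separately.

In this paper, we replace that analysis by a broadcast from the normal leaders. A follower joins the broadcast when no $f$ nodes can cut it off from the nodes that have already joined. We show that a node that has joined has an error below the initial worst case by a definite factor. A node that has not joined can be held at its initial value. Each fact is a short induction, and together they give both directions of the theorem.

Our contributions are as follows. First, we prove the sufficiency part of [6, Theorem 1] under its original assumptions, using none of the results of [6]. The argument also gives convergence for the second-order algorithm of [6] under the gain condition used there. Second, we show that the necessity part cannot be proved as stated, because it has counterexamples. For all $f$ and $l$, we prove that *uniform* consensus is equivalent to a cut form of the condition. For $l\le3$ or $f\le1$, the cut form is the condition of [6]. In that range, the original equivalence holds without change for static and periodic networks.

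Several ingredients come from earlier work. The closest is [2, Lemma 5], which carries a geometric estimate along a growing sequence of sets in static, one-hop, leaderless networks. Such estimates are classical for fault-free averaging [8]. For $l=1$, our broadcast is certified propagation [9], [10], which was studied in dynamic networks in [11]. Length-restricted cuts were applied to consensus in [3], and the role of uniformity in converse theorems is known from [12].

Section II fixes the model, and Section III introduces the graph conditions and the broadcast. The main theorem is proved in Section IV. Section V treats second-order agents, Section VI gives the counterexamples, and Section VII concludes.

## II. Preliminaries and Problem Settings

### A. Graph Notions

Let $\mathcal G[k]=(\mathcal V,\mathcal E[k])$, $k\ge0$, be a time-varying digraph on $n\ge2$ nodes. Fix integers $f\ge0$ and $l\ge1$. The nodes of a path are distinct, and a single node is a path with zero hops. Let $\mathcal N_i^{l-}[k]$ be the set of nodes with a path of at most $l$ hops to $i$ in $\mathcal G[k]$. Paths ending at $i$ are *independent* if any two share only $i$.

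**Definition 1** *(Small families).* A family of paths ending at $i$ is *small* if some set of at most $f$ nodes other than $i$ meets all of them. A set of messages received by $i$ is small if the family of their paths is small.

In the terminology of [3], [6], a small set is one whose minimum message cover has at most $f$ nodes. Subsets of small families are small. A family containing the zero-hop path $(i)$ is never small.

### B. System Model and Algorithm

The nodes are divided into leaders $\mathcal L$ and followers $\mathcal W$. A set $\mathcal A\subseteq\mathcal V$ is adversarial, and $\mathcal N=\mathcal V\setminus\mathcal A$ is the set of normal nodes. We write $\mathcal L^{\mathcal N}=\mathcal L\cap\mathcal N$ and $\mathcal W^{\mathcal N}=\mathcal W\cap\mathcal N$, and we let $\mathcal G_{\mathcal N}[k]$ be the subgraph induced by $\mathcal N$.

Node $i$ has state $x_i[k]\in\mathbb R$. The reference equals a constant $r$ from time $k_1$ on, so every normal leader has state $r$ at all times $k>k_1$.

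**Algorithm 1** *(MW-MSR [4], [6]).* At time $k$, each normal follower $i$ does the following.

1. It receives a message, consisting of a value and a path, along each path of at most $l$ hops that ends at $i$. This includes its own message, with value $x_i[k]$ and path $(i)$.
2. It lists the messages with values above $x_i[k]$ in decreasing order, and discards the longest initial segment that is small. It does the same with the messages below $x_i[k]$, listed in increasing order. Ties are ordered arbitrarily.
3. It sets $x_i[k+1]$ to the mean of the retained values.

The listing in [6] does not say that the discarded sets are as large as possible. The original definition [4, Algorithm 1] does, and we follow it. At most $n^l$ paths are involved, so every retained value has weight at least $\alpha=n^{-l}\in(0,1)$.

Define the tracking error by

$$e[k]=\max_{i\in\mathcal N}|x_i[k]-r|.$$

**Problem 1.** *Resilient leader-follower consensus* is achieved if $e[k]\to0$ for all initial states and all adversaries allowed by the threat model below. It is achieved *uniformly* if, in addition, for every $\epsilon>0$ there is a $T$ with the following property. Whenever the algorithm is started at a time $s>k_1$ with $e[s]\le1$, we have $e[k]\le\epsilon$ for all $k\ge s+T$, whatever the adversaries do.

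### C. Threat Model

The set $\mathcal A$ is *$f$-local*, meaning that $|\mathcal A\cap\mathcal N_i^{l-}[k]|\le f$ for all $i\in\mathcal N$ and all $k$. Its nodes are *Byzantine*. They may put any value into each message that they send or relay, or withhold the message, but they cannot alter its path. At most one message arrives along each path at each time. A message whose path avoids $\mathcal A$ delivers the current state of its source.

## III. Jointly Robust Following Graphs

### A. Independent Paths and Cuts

**Definition 2** *(Hearing a set).* A node $i\in\mathcal N$ *hears* a set $\mathcal X\subseteq\mathcal N$ at time $k$ if the paths of at most $l$ hops from $\mathcal X$ to $i$ in $\mathcal G_{\mathcal N}[k]$ do not form a small family.

A node that hears $\mathcal X$ hears every superset of $\mathcal X$. Every node of $\mathcal X$ hears $\mathcal X$, through its zero-hop path.

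**Definition 3** *(Graph conditions).* The graph $\mathcal G[k]$ is a *jointly $(f+1)$-robust following graph with $l$ hops* [6, Definition 5] if, for every $f$-local set $\mathcal A$, there are times $0=t_0<t_1<\cdots$ with bounded gaps such that the following holds. For every interval $[t_h,t_{h+1})$ and every nonempty $\mathcal S\subseteq\mathcal W^{\mathcal N}$, there are a time $k$ in the interval and a node $i\in\mathcal S$ such that

> (P) $i$ has $f+1$ independent paths of at most $l$ hops from $\mathcal N\setminus\mathcal S$ in $\mathcal G_{\mathcal N}[k]$.

The graph is *jointly cut-robust* if the same holds with (P) replaced by

> (C) $i$ hears $\mathcal N\setminus\mathcal S$ at time $k$.

Since $f$ nodes other than $i$ cannot meet $f+1$ independent paths, (P) implies (C). The following partial converse is proved in the Appendix. It is not needed for convergence.

**Proposition 1.** If $l\le3$ or $f\le1$, then every jointly cut-robust graph is a jointly $(f+1)$-robust following graph with $l$ hops.

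### B. Broadcast Sets

For a given $\mathcal A$ and a starting time $s$, define

$$\mathcal B_s[s]=\mathcal L^{\mathcal N},\qquad \mathcal B_s[k+1]=\{i\in\mathcal N:\ i\text{ hears }\mathcal B_s[k]\text{ at time }k\}.$$

These sets are nondecreasing in $k$. They depend neither on the states nor on the values sent by the adversaries.

## IV. Resilient Leader-Follower Consensus in First-Order MASs

### A. Convergence Analysis

The first lemma contains all that we need to know about the filter.

**Lemma 1.** Consider a normal follower $i$ at time $k$, and let $J\subseteq\mathbb R$ be an interval.

(a) If the messages with values outside $J$ form a small set, then every retained value lies in $J$.

(b) If the messages with values in $J$ do not form a small set, then some retained value lies in $J$.

*Proof.* (a) A small set cannot contain the node's own message, so $x_i[k]\in J$. The messages above $J$ thus form a small initial segment of the first list in Step 2, and they are discarded. The same holds for those below $J$.

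(b) If $x_i[k]\in J$, the node's own value will do. Otherwise, all messages with values in $J$ lie on one side of $x_i[k]$. The set discarded on that side is small, so it cannot contain them all. ∎

The second lemma describes the nodes inside and outside the broadcast.

**Lemma 2.** Let $\mathcal A$ be $f$-local.

(a) If $k\ge s>k_1$, then $e[k+1]\le e[k]$ and

$$|x_i[k]-r|\le(1-\alpha^{k-s})\,e[s]\qquad\text{for all } i\in\mathcal B_s[k]. \tag{1}$$

(b) Suppose that all normal followers start from $r+1$ at a time $s\ge0$, and that the adversaries put the value $r+1$ into every message they send or relay. Then $x_i[k]=r+1$ for all $k\ge s$ and all $i\in\mathcal N\setminus\mathcal B_s[k]$.

*Proof.* (a) A message to a normal follower $i$ with a value farther than $e[k]$ from $r$ has a path that meets $\mathcal A\cap\mathcal N_i^{l-}[k]$. Such messages form a small set. By Lemma 1(a), every retained value is within $e[k]$ of $r$. Hence $e[k+1]\le e[k]$.

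Bound (1) always holds for normal leaders, and so it holds at $k=s$. Assume it at time $k$, and take a follower $i\in\mathcal B_s[k+1]$. Since $i$ hears $\mathcal B_s[k]$, Lemma 1(b) shows that it retains a value within $(1-\alpha^{k-s})e[s]$ of $r$. This value has weight at least $\alpha$, and all retained values are within $e[s]$ of $r$. Therefore

$$|x_i[k+1]-r|\le e[s]-\alpha\cdot\alpha^{k-s}e[s],$$

which is (1) at time $k+1$.

(b) The claim holds at $k=s$. Assume it at time $k$, and take $i\in\mathcal N\setminus\mathcal B_s[k+1]$. A message to $i$ with a value other than $r+1$ must have avoided $\mathcal A$, and hence must come from $\mathcal B_s[k]$. Since $i$ does not hear $\mathcal B_s[k]$, these messages form a small set. Lemma 1(a) with $J=\{r+1\}$ gives $x_i[k+1]=r+1$. ∎

We can now state the main result.

**Theorem 1.** Consider $\mathcal G[k]$ with $l$-hop communication under the $f$-local Byzantine model. Suppose that the normal followers run Algorithm 1 and that the reference is constant from time $k_1$ on.

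1. *(Necessity)* Suppose that consensus is achieved uniformly, or that it is achieved and $\mathcal G[k]$ is periodic. Then $\mathcal G[k]$ is jointly cut-robust. If also $l\le3$ or $f\le1$, then it is a jointly $(f+1)$-robust following graph with $l$ hops.

2. *(Sufficiency)* Suppose that $\mathcal G[k]$ is a jointly $(f+1)$-robust following graph with $l$ hops, or merely that it is jointly cut-robust. Then consensus is achieved uniformly. If the intervals in Definition 3 have length at most $K$ and $T=(|\mathcal W|+1)K$, then

$$e[k]\le(1-\alpha^T)^{\lfloor (k-s)/T\rfloor}\,e[s]\qquad\text{for all }k\ge s>k_1. \tag{2}$$

*Proof. (Necessity)* Fix an $f$-local set $\mathcal A$ and a nonempty $\mathcal S\subseteq\mathcal W^{\mathcal N}$. Suppose that a broadcast started at time $s$ reaches $\mathcal S$, and let $k$ be the first time at which $\mathcal B_s[k+1]$ meets $\mathcal S$. Then some $i\in\mathcal S$ hears $\mathcal B_s[k]\subseteq\mathcal N\setminus\mathcal S$, so (C) holds at time $k$.

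In the uniform case, take $T$ for $\epsilon=1/2$. Lemma 2(b) forces $\mathcal B_s[s+T]=\mathcal N$ for every $s>k_1$. Thus (C) occurs in every such interval $[s,s+T)$, and we may take $t_h=k_1+1+hT$ for $h\ge1$.

In the periodic case, Lemma 2(b) with $s=0$ shows that every follower eventually joins $\mathcal B_0[k]$. Thus (C) occurs at some time, and hence once in every period. The last assertion follows from Proposition 1.

*(Sufficiency)* Since (P) implies (C), we may assume cut-robustness. Fix $s>k_1$ and an interval $[t_h,t_{h+1})$ with $t_h\ge s$. If $\mathcal S=\mathcal N\setminus\mathcal B_s[t_h]$ is nonempty, some $i\in\mathcal S$ hears $\mathcal B_s[t_h]\subseteq\mathcal B_s[k]$ at a time $k$ in this interval, and so joins the broadcast. Each interval therefore adds a follower until none is left.

Since $[s,s+T)$ contains $|\mathcal W|$ whole intervals, $\mathcal B_s[s+T]=\mathcal N$. By Lemma 2(a), $e[s+T]\le(1-\alpha^T)e[s]$. As $s$ is arbitrary and $e$ is nonincreasing, (2) follows. There are finitely many sets $\mathcal A$, so one $K$ serves for all of them, and the convergence is uniform. ∎

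### B. Comparisons with Related Works

**Remark 1.** The sufficiency proof consists of Lemma 1, Lemma 2(a), and the last two paragraphs above. Because Lemma 1(b) applies to any interval, upper and lower bounds are obtained together. Because a node hears every set that contains it, nodes that have just joined and nodes that joined earlier form a single case. The three steps of [6], like the separate cases in [2, Lemma 5], thereby reduce to the one induction for (1).

**Remark 2.** The necessity argument in [6] uses two inferences that fail in general.

- It infers from the failure of the graph condition that some $\mathcal S$ is cut off forever. In fact, $\mathcal S$ may be cut off only during longer and longer finite intervals.
- It infers a message cover of at most $f$ nodes from the absence of $f+1$ independent paths. This would require Menger's theorem for paths of bounded length, which is false in general [13].

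Section VI shows that each gap affects the statement itself.

## V. Resilient Leader-Follower Consensus in Second-Order MASs

In the second-order algorithm of [6], called MDP-MSR, $x_i$ denotes the position relative to the formation offset. Each normal follower performs Steps 1 and 2 of Algorithm 1, computes the mean $y_i[k]$ of the retained values, and updates by

$$x_i[k+1]=x_i[k]+\tau v_i[k]+\tfrac{\tau^2}{2}u_i[k],\qquad v_i[k+1]=v_i[k]+\tau u_i[k],$$

where $u_i[k]=y_i[k]-x_i[k]-\beta v_i[k]$. As in [6], the sampling period $\tau>0$ and the gain $\beta$ satisfy

$$1+\tau^2/2\le\beta\tau\le2-\tau^2/2. \tag{3}$$

**Corollary 1.** Assume (3), the $f$-local Byzantine model, and a reference that is constant from time $k_1$ on. If $\mathcal G[k]$ satisfies either condition of Definition 3, then $x_i[k]\to r$ and $v_i[k]\to0$ for every normal follower $i$.

*Proof.* Eliminating the velocity, as in [6], gives

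$$x_i[k+1]=\big(2-\beta\tau-\tfrac{\tau^2}{2}\big)x_i[k]+\big(\beta\tau-1-\tfrac{\tau^2}{2}\big)x_i[k-1]+\tfrac{\tau^2}{2}\big(y_i[k]+y_i[k-1]\big).$$

By (3), this is a convex combination in which each value retained at time $k$ has weight at least $\gamma=\alpha\tau^2/2\in(0,1)$. As before, every such value is within $e[k]$ of $r$. Hence $E[k]=\max\{e[k],e[k-1]\}$ is nonincreasing for $k>k_1+1$.

For $s>k_1+1$, the induction for (1) now applies with $\gamma$ and $E[s]$ in place of $\alpha$ and $e[s]$. Since $\mathcal B_s[s+T]=\mathcal N$, we obtain $E[s+T+1]\le(1-\gamma^{T+1})E[s]$. Thus $x_i[k]\to r$ and $y_i[k]\to r$. Finally, $v_i[k+1]=(1-\beta\tau)v_i[k]+\tau(y_i[k]-x_i[k])$ with $|1-\beta\tau|<1$, so $v_i[k]\to0$. ∎

## VI. Counterexamples

In both examples, Algorithm 1 achieves consensus although the network is not a jointly $(f+1)$-robust following graph with $l$ hops.

### A. Consensus That Is Not Uniform

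Let $f$ and $l$ be arbitrary, and take $2f+1$ leaders and one follower. At the times $k=1,4,9,\dots$, every leader has an edge to the follower. At all other times there are no edges. The gaps are unbounded, so both conditions of Definition 3 fail for $\mathcal A=\emptyset$.

However, if the follower is normal, then at least $f+1$ leaders are normal, and the follower hears them at every square time. Lemma 2(a) gives $e[s+1]\le(1-\alpha)e[s]$ for every square $s>k_1$. Since $e$ is nonincreasing, $e[k]\to0$.

### B. Uniform Consensus Without Independent Paths

Let $f\ge2$ and $l\ge4$. The leaders are $p$, $p'$, and a set $\mathcal Q$ of $2f-1$ further nodes. The followers are $i,a,b,c,w_1,\dots,w_{l-2}$. The network has period two.

- At even times, the edges are $(q,i)$ for $q\in\mathcal Q$, together with the edges of the paths
$$P_1=(p,a,i),\qquad P_2=(p,c,w_1,\dots,w_{l-2},i),\qquad P_3=(p',b,c,a,i).$$
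- At odd times, each of the $2f+1$ nodes of $\mathcal Q\cup\{p,i\}$ has an edge to every follower other than $i$.

*The network is jointly cut-robust.* Let $\mathcal A$ be $f$-local and let $\mathcal S\subseteq\mathcal W^{\mathcal N}$ be nonempty. If $i\notin\mathcal S$, then at odd times every node of $\mathcal S$ has at least $f+1$ normal in-neighbors outside $\mathcal S$.

Suppose that $i\in\mathcal S$, and consider an even time. The paths $P_1,P_2,P_3$ have at most $l$ hops, and no node other than $i$ lies on all three. Meeting them and all the paths $(q,i)$ without using $i$ therefore takes $2+(2f-1)=2f+1$ nodes. At most $f$ nodes on these paths are adversarial, so the paths that avoid $\mathcal A$ do not form a small family. Hence $i$ hears $\mathcal N\setminus\mathcal S$.

Thus (C) occurs in every period, and consensus is uniform by Theorem 1.

*Condition (P) fails.* Let $\mathcal A$ consist of $f$ nodes of $\mathcal Q$, and let $\mathcal S=\mathcal W$. There are exactly $f+1$ normal leaders, so (P) requires a path from each of them.

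At odd times, $p'$ has no outgoing edge. At even times, the nonempty set $\mathcal Q\setminus\mathcal A$ reaches no follower except $i$, so the paths must end at $i$. The only path of at most $l$ hops from $p'$ to $i$ is $P_3$, because the route through $w_1$ has $l+1$ hops. Every path from $p$ to $i$ meets $P_3$ at $a$ or $c$. Hence (P) never holds.

## VII. Conclusion

We have reduced the analysis of the MW-MSR algorithm with a constant reference to the question of whether a broadcast from the normal leaders finishes in bounded time. This gives a short proof that jointly robust following graphs are sufficient for consensus under $f$-local Byzantine attacks. It also shows that joint cut-robustness is the exact condition for uniform consensus. The two conditions agree when $l\le3$ or $f\le1$, and they differ for every other pair $(f,l)$. We have not characterized non-uniform consensus in aperiodic networks.

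## Appendix: Proof of Proposition 1

We use Menger's theorem in the following form [14, Section 9.1]. Let $\mathcal X$ be a set of nodes in a finite digraph, and let $i\notin\mathcal X$. The maximum number of independent paths from $\mathcal X$ to $i$ equals the minimum number of nodes other than $i$ needed to meet all paths from $\mathcal X$ to $i$.

Suppose that $i\in\mathcal S$ satisfies (C) at time $k$. It suffices to find a node of $\mathcal S$ that satisfies (P) at the same time. We work in $\mathcal G_{\mathcal N}[k]$. Let $\mathcal P$ be the family of paths of at most $l$ hops from $\mathcal N\setminus\mathcal S$ to $i$, which is not small. To *trim* a path of $\mathcal P$ is to delete all nodes before its last node outside $\mathcal S$.

*Case $f\le1$.* If $f=0$, then $\mathcal P$ is nonempty, which is (P). Let $f=1$, and take a trimmed path $P\in\mathcal P$. Its source does not meet all of $\mathcal P$, so some trimmed path $P'\in\mathcal P$ avoids that source. Let $j$ be the first node of $P'$ that lies on $P$. Then $j\in\mathcal S$, and the initial parts of $P$ and $P'$ up to $j$ are independent. Hence $j$ satisfies (P).

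*Case $l\le3$.* This case is a directed form of the short-path Menger theorem of [13], and we include the argument. Reduce each path of $\mathcal P$ by following it to the first in-neighbor of $i$, stepping directly to $i$, and then trimming. The reduced path lies in $\mathcal P$ and uses only nodes of the original path. Let $\mathcal H$ be the union of the reduced paths.

Give rank 3 to $i$, rank 2 to its in-neighbors, rank 1 to the other nodes of $\mathcal S$, and rank 0 to all remaining nodes. A reduced path with one, two, or three hops has ranks $(2,3)$, $(0,2,3)$, or $(0,1,2,3)$, respectively. So every edge of $\mathcal H$ raises the rank, and at most $l+1$ ranks occur in $\mathcal H$. Consequently, no path in $\mathcal H$ has more than $l$ hops.

Consider a set of nodes other than $i$ that meets every path from $\mathcal N\setminus\mathcal S$ to $i$ in $\mathcal H$. It meets every reduced path, and hence every path of $\mathcal P$, so it has more than $f$ nodes. By Menger's theorem, $\mathcal H$ contains $f+1$ independent paths from $\mathcal N\setminus\mathcal S$ to $i$. This is (P). ∎
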